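\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ok}{{!}}
\newcommand{\wk}[1]{\xrightarrow{#1}}
\newcommand{\ctx}{\mathrm{ctx}}
\newcommand{\occ}{\mathrm{occ}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Start}{\mathsf{start}}
\newcommand{\Acc}{\mathsf{acc}}
\newcommand{\Blank}{\mathsf{blank}}
\newcommand{\SII}{\text{\sf S3VML--II}}

\begin{document}

\title{On Permission in Three-Valued Modal Logic:\\Frame Entailment Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On Permission in Three-Valued Modal Logic}
\institute{}
\maketitle

\begin{abstract}
Wang, Song and Tojo obtain three-valued modal logics by running two two-valued coordinates side by side. In their deontic logic the second coordinate records permission; it ignores negation and treats disjunction as conjunction. We show that frame entailment between laws of this coordinate is undecidable, already for laws with one letter and two premises. Equivalently, no algorithm decides whether finitely many given inclusions $R^a\subseteq R^b\cup R^c$ between powers of a single binary relation entail another one. The problem remains undecidable over finite frames. For the full modal language, one fixed inclusion suffices: if $1\le b<a<c$ and $a-b$ does not divide $c-a$, then the deontic, the epistemic and the two-valued logic of its frames are all undecidable. In particular, $\K\oplus(\Box p\land\Box^4p\to\Box^3p)$ is undecidable.

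\keywords{Three-valued logic \and Modal logic \and Weak Kleene logic \and Kripke frame \and Calculus of relations \and Undecidability.}
\end{abstract}

\section{Introduction}\label{sec.intro}

Two-valued logic asks one question of a sentence, namely whether it is true. Weak Kleene logic first asks whether the sentence is fit to be evaluated at all, and assigns a third value $U$ if it is not. This preliminary question looks much the easier of the two. A compound is unfit exactly when one of its parts is, whichever connective joins them.

Wang, Song and Tojo~\cite{WST} treat the two questions as coordinates of a four-valued semantics, interpret $\Box$ on each coordinate separately, and compress the result to three values. In their Case~I the second coordinate says whether something is \textit{allowed}, and in their Case~II whether it is \textit{understood}. They read $\Box$ temporally, and propose the resulting logics as an inexpensive way to add deontic or epistemic content to temporal logic. They indicate rules for reflexive and transitive time, and leave definability, the finite model property and complexity for later study. Subsequent work on modal weak Kleene logic~\cite{BZ,BVZ} has concerned axiomatizations and algebraic semantics of systems with an external connective.

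We ask how inexpensive the deontic coordinate is. A typical law of this coordinate is ``if $\Box p$ is allowed, then $\Box\Box p$ is allowed'', which holds exactly on transitive frames. In general, such a law expresses finitely many inclusions $R^a\subseteq R^{b_1}\cup\dots\cup R^{b_k}$. Whoever adopts some laws will want to know which others follow. As only powers of one relation are involved, this appears to be a matter of arithmetic on the exponents, and for hypotheses with $k=1$ it is decidable (Proposition~\ref{pr.one}). Our main result is that for $k=2$ it is undecidable, over all frames and over finite frames (Theorem~\ref{th.main}). There the hypotheses are part of the input. Our second result fixes a single inclusion $R^a\subseteq R^b\cup R^c$, where $1\le b<a<c$ and $a-b$ does not divide $c-a$, and shows that the full modal logic of its frames is undecidable, with two truth values or three (Theorem~\ref{th.single}).

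Several lines of work lead up to these statements. With several relation symbols, inclusions between compositions simulate string rewriting, so their entailment problem is undecidable; see Grahne and Thomo~\cite{GT}. For one relation symbol, undecidability is known when composition and union are supplemented by difference~\cite{TVZ} or complement~\cite{Nak}. We use neither. In modal logic, undecidable finitely axiomatized systems have long been known~\cite{CZ}, and so have undecidable universal classes of frames~\cite{KMO}. The single axioms $\Box^bp\to\Box^ap$ lie on the other side. Ostropolski-Nalewaja and Lyon~\cite{OL} proved decidability for $0<a<b$, and a recent preprint~\cite[Corollary~6.6]{FMP} obtains decidability and the finite model property for all $a$ and $b$. Theorem~\ref{th.single} shows that one further conjunct in the antecedent can destroy both properties.

The main proof faces three obstacles. Powers of a relation commute. A long walk contains walks of every smaller length at every position, so an inclusion cannot be aimed at a chosen place. Finally, inclusions do not notice a reversal of $R$. We borrow two devices from the work of G{\l}uch, Marcinkowski and Ostropolski-Nalewaja on edge-labelled graphs~\cite{GMO}: tying the working vertices to a source and a sink, and steering disjunctive choices by forbidding certain walks from source to sink. Our task is to make these devices work when there are no labels and only lengths can be tested. The second proof uses two familiar techniques, a spy point~\cite{BS} and a snake-like traversal of the grid (see, e.g.,~\cite{PT}).

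Section~\ref{sec.pre} recalls the semantics and prepares a graph construction. Section~\ref{sec.I} proves the main theorem, which belongs to the deontic case. Section~\ref{sec.II} turns to the epistemic case and proves the theorem on a single inclusion. Section~\ref{sec.con} lists remaining questions.

\section{Three-Valued Modal Logic \&\\Auxiliary Graph Constructions}\label{sec.pre}

The language and both semantics are those of~\cite{WST}.

\begin{definition}[Language and Models]
Formulae are built from a countably infinite set $\mathbf P$ of letters by $\neg$, $\land$, $\lor$ and $\Box$. We write $\Diamond A$ for $\neg\Box\neg A$, $A\to B$ for $\neg A\lor B$, and $\ok A$ for $A\lor\neg A$. A frame is a non-empty set $S$ with a relation $R\subseteq S\times S$. A model adds a valuation $V:S\times\mathbf P\to\{T,U,F\}$. It is a model--II if $V(s,p)\ne U$ and $sRt$ imply $V(t,p)\ne U$.
\end{definition}

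\begin{definition}[Semantics I and II]
The connectives $\neg,\land,\lor$ return $U$ if some argument is $U$, and act classically otherwise.
\begin{itemize}
\item Under Semantics I, $\Box A$ is $U$ at $s$ iff $A$ is $U$ at some successor of $s$.
\item Under Semantics II, which uses models--II only, $\Box A$ is $U$ at $s$ iff $A$ is $U$ at $s$.
\end{itemize}
When $\Box A$ is not $U$, it is $T$ if $A$ is $T$ at all successors, and $F$ otherwise. A sequent $\Gamma\Rightarrow A$ is valid in a model if $A$ is $T$ wherever all members of $\Gamma$ are $T$. It is valid on a frame if it is valid in all models of the relevant kind on that frame.
\end{definition}

The formula $\ok A$ is $T$ exactly when $A$ is not $U$. It therefore reports the second coordinate: ``$A$ is allowed'' under Semantics~I, and ``$A$ is understood'' under Semantics~II. Let $\occ(A)$ be the set of pairs $(p,n)$ such that $p$ has an occurrence in $A$ under exactly $n$ boxes.

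\begin{lemma}[The Two Coordinates]\label{lem.coord}
\begin{enumerate}
\item Under Semantics I, $A$ is $U$ at $s$ iff $V(t,p)=U$ for some $(p,n)\in\occ(A)$ and some $t$ with $sR^nt$.
\item Under Semantics II, $A$ is $U$ at $s$ iff some letter of $A$ is $U$ at $s$.
\item Under either semantics, a formula with value $T$ or $F$ at $s$ keeps that value when every $U$ in the valuation is changed to $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each item follows by induction on the formula. For item 3, note that if $\Box A$ is not $U$ at $s$, then $A$ is not $U$ at any successor of $s$. Under Semantics~II this follows from item 2 and the condition on models--II. \qed
\end{proof}

\begin{proposition}[Correspondence]\label{pr.corr}
\begin{enumerate}
\item Under Semantics I, $\ok A_1,\dots,\ok A_k\Rightarrow\ok B$ is valid on a frame iff for every $(p,a)\in\occ(B)$,
\[R^a\subseteq\bigcup\{R^b\mid(p,b)\in\occ(A_1)\cup\dots\cup\occ(A_k)\}.\]
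\item Let $a,b,c\ge1$. Under Semantics I, Semantics II or two-valued semantics, all sequents $\Box^bA,\Box^cA\Rightarrow\Box^aA$ are valid on a frame iff $R^a\subseteq R^b\cup R^c$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. If the inclusions hold and $B$ is $U$ at $s$, then so is some $A_i$, by Lemma~\ref{lem.coord}. If $(s,t)$ violates the inclusion for $(p,a)$, put $V(t,p)=U$ and make all other values of $V$ equal to $T$. The sequent then fails at $s$.

2. The formula $\Box^nA$ is $T$ at $s$ iff $A$ is $T$ at every $t$ with $sR^nt$. Semantics~II adds the condition that $A$ is not $U$ at $s$, which does not depend on $n$. Hence the inclusion suffices. If $(s,t)$ violates it, let $A$ be a letter that is $F$ at $t$ and $T$ elsewhere. \qed
\end{proof}

The formulae $\Box^bp\land\Box^cp\to\Box^ap$ are Sahlqvist formulae. Hence the normal two-valued logic axiomatized by any set of them is sound and complete for the frames satisfying the corresponding inclusions~\cite[Theorem~4.42]{BRV}.

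\begin{definition}[Permission Laws]
A permission law is a sequent
\[\ok\Box^bp,\ \ok\Box^cp\Rightarrow\ok\Box^ap\qquad(a,b,c\ge1),\]
read under Semantics I. We identify it with the inclusion $R^a\subseteq R^b\cup R^c$. A set $\Sigma$ of laws entails a law $\lambda$ if $\lambda$ is valid on every frame on which all members of $\Sigma$ are valid.
\end{definition}

\subsubsection*{Important Note} Entailment treats its hypotheses as general principles about the frame. It should not be confused with validity of a single sequent, whose premises are assumed only at one world under one valuation.

\medskip
We now regard frames as directed graphs, and write $y\wk{n}z$ if there is a walk of length $n$ from $y$ to $z$. Walks may repeat vertices. A \textit{fresh path} from $y$ to $z$ is one whose inner vertices are all new; here $y=z$ is allowed.

\begin{definition}[Bypass Extension]
A bypass extension of a countable graph $G_0$ is the union of a finite or infinite chain $G_0\subseteq G_1\subseteq\cdots$ of stages. To obtain $G_{i+1}$, choose a walk of positive length in $G_i$, called the base, and attach a strictly longer fresh path with the same ends, called the bypass. The difference between their lengths is the gain of the bypass.
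\end{definition}

\begin{lemma}[Unfolding]\label{lem.unfold}
In a bypass extension, let $\omega$ be a walk with both ends in $G_i$.
\begin{enumerate}
\item If $\omega$ does not lie in $G_i$, then each of its visits to the latest bypass it uses traverses that bypass from end to end. In particular, if $\omega$ is shorter than every bypass, it lies in $G_i$.
\item If $i=0$, then replacing such traversals by their bases, one at a time, unfolds $\omega$ into a walk in $G_0$. The length of $\omega$ is the length of that walk plus the sum of the gains removed.
\end{enumerate}
\end{lemma}

\begin{proof}
The inner vertices of the latest bypass used are not ends of $\omega$. All their other edges belong to later bypasses, which $\omega$ does not use. This gives item 1. The process in item 2 terminates because each step shortens the walk. \qed
\end{proof}

We use bypasses to repair violated inclusions, as in the chase of database theory. Given finitely many inclusions, we schedule the stages so that each inclusion is inspected at each pair of vertices infinitely often. If every violation found can be repaired by a bypass, the union of the stages satisfies all the inclusions.

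\section{Undecidability: Case I (Deontic)}\label{sec.I}

The reduction has three steps. We turn a Turing machine into a rewriting system that cannot tell left from right. We then express that system by conditional rules on lengths of walks, and finally express those rules by permission laws.

Our machines are deterministic and have a finite tape with cells $0,1,\dots$, the last of which holds a marker $\triangleleft$. A machine starts in state $q_0$ on the tape $\triangleright\triangleleft$, scanning cell $0$. On a symbol other than $\triangleleft$, it writes a symbol other than $\triangleleft$ and moves left or right, never left from cell $0$. On $\triangleleft$, it writes $\Blank$, appends a new cell holding $\triangleleft$, and moves left. It stops in an accepting or a rejecting state, or runs forever. Every Turing machine on empty input can effectively be put in this form. Thus acceptance is undecidable, and no decidable set contains all accepting machines and no rejecting one. Fix a machine.

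\begin{definition}[Rewriting System]
The cell letters are the pairs $(\alpha,i)$ of a tape symbol and an index $i\in\mathbb Z_3$. All other letters introduced below are head letters. For a cell letter $d$, the phrase ``$X$ pushes $d$ and becomes $Y$'' stands for the rules
\[X\to dCd,\qquad dC\to Y,\qquad Cd\to Y,\]
with a new head letter $C$ each time. The rules are the following, for all $i\in\mathbb Z_3$.
\begin{itemize}
\item $\Start$ pushes $(\triangleleft,1)$ and becomes $[q_0,\triangleright,0]$.
\item If in state $q$ on $\alpha\ne\triangleleft$ the machine writes $\alpha'$, enters $q'$ and moves by $e=\pm1$, then $[q,\alpha,i]$ pushes $(\alpha',i)$ and becomes $\langle q',i+e\rangle$.
\item If in state $q$ on $\triangleleft$ it enters $q'$, then $[q,\triangleleft,i]$ pushes $(\triangleleft,i+1)$ and becomes $X_{q,i}$, and $X_{q,i}$ pushes $(\Blank,i)$ and becomes $\langle q',i-1\rangle$.
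\item $\langle q,i\rangle(\alpha,i)\to[q,\alpha,i]$ and $(\alpha,i)\langle q,i\rangle\to[q,\alpha,i]$, for all $q$ and $\alpha$.
\item $[q,\alpha,i]\to\Acc$, for the accepting state $q$ and all $\alpha$.
\end{itemize}
Let $L$ be the set of words derivable from $\Start$. A template is either the word $\Start$ or the right side of a rule.
\end{definition}

\begin{lemma}[Rewriting]\label{lem.rew}
\begin{enumerate}
\item Left sides have one or two letters, and reversing the left side of a rule gives a rule. Templates are palindromes of one or three letters.
\item If a factor of a word in $L$ is a rearrangement of a template $w$, then it equals $w$.
\item The letter $\Acc$ occurs in a word of $L$ iff the machine accepts. If the machine rejects, $L$ is finite.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 holds by inspection. Every word of $L$ has exactly one head letter. Code a configuration by listing its cells with their numbers modulo $3$, writing $[q,\alpha,i]$ for the scanned cell. From $\Start$ we reach the initial code and its mirror image. Since the rules are symmetric, it suffices to examine what happens to a code.

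The neighbours of $[q,\alpha,i]$, where present, have index $i-1$ on the left and $i+1$ on the right. A push leaves its cell letter on either side of the head. Suppose $\alpha\ne\triangleleft$. The head then becomes $\langle q',i+e\rangle$. If the pushed letter is on the side opposite to the move, exactly one rule applies, and it gives the next code. Otherwise the head's neighbours have indices in $\{i,i-e\}$, and no rule applies. Suppose $\alpha=\triangleleft$. If both pushed letters are on the right, we again obtain just the next code. Otherwise $\langle q',i-1\rangle$ has neighbours with indices in $\{i,i+1\}$, and no rule applies.

Thus derivations follow the run of the machine, with finitely many words for each step. This proves item 3. The same inspection shows that adjacent cell letters always have different indices. So neither $ddC$ nor $Cdd$ is a factor of a word in $L$, which proves item 2. \qed
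\end{proof}

We shall need a labelled graph that is closed under rewriting. The saturated automaton of residuals (cf.~\cite{DLT}) provides one.

\begin{lemma}[Residual Graph]\label{lem.res}
Let $L'$ be a non-empty language closed under some rewriting rules with non-empty sides. Let $H(L')$ have as vertices the non-empty sets $x^{-1}L'=\{w\mid xw\in L'\}$, with an edge labelled by the letter $d$ from $Y$ to $Z$ iff $dZ\subseteq Y$. For a non-empty word $w$, some walk from $Y$ to $Z$ spells $w$ iff $wZ\subseteq Y$. Consequently:
\begin{enumerate}
\item every walk spells a factor of a word in $L'$;
\item for each rule $u\to v$, the ends of a walk spelling $u$ are joined by one spelling $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inclusions along a walk compose to $wZ\subseteq Y$. Conversely, suppose $dwZ\subseteq Y$ with $w$ non-empty. Then $d^{-1}Y$ is a vertex, it is a $d$-successor of $Y$, and it includes $wZ$, so induction applies. Item 1 follows because vertices are non-empty. Item 2 follows because every $x^{-1}L'$ is closed under the rules. \qed
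\end{proof}

In the second step we replace labels by lengths.

\begin{definition}[Guarded Rules]
Let $G$ be a graph with distinguished vertices $s$ and $t$. The context of a pair of vertices is
\[\ctx(y,z)=\{i+j\mid s\wk{i}y\text{ and }z\wk{j}t\}.\]
A guarded rule $(m\leadsto n\mid g,g')$ consists of four positive integers. It holds in $(G,s,t)$ if $y\wk{m}z$ and $g,g'\in\ctx(y,z)$ always imply $y\wk{n}z$.
\end{definition}

A \textit{cut} is a pair of possibly empty words $(x,\bar x)$ such that $x$ followed by the reverse of $\bar x$ is a template. Since templates are palindromes, $(\bar x,x)$ is then a cut too. Let $k$ be the number of rewriting rules plus three times the number of cuts, and put $P=2k+2$.

The \textit{symbols} are the letters of the rewriting system, two \textit{pointers} $\pi$ and $\pi'$, and a \textit{mark} $\mu_x$ for every prefix $x$ of a template. Number them $1,\dots,\nu$, and give the $i$-th symbol the weight $P(7^{\nu+1}+7^i)$. For a word or multiset $w$ of symbols, $|w|$ denotes its total weight. We have:
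\begin{equation}\tag{$*$}\label{unique}
\text{a multiset of at most six symbols is the only multiset of its weight.}
\end{equation}
Indeed, $n$ symbols have weight $P(n7^{\nu+1}+e)$, where $e\ge0$, and $e<7^{\nu+1}$ if $n\le6$. So any multiset of the same weight has the same size. The digits of $e$ in base $7$ then give the multiplicities.

\begin{definition}[Guarded Rules of the Machine]\label{def.rules}
Write $\ell_x=|\pi|+|x|$. For all rewriting rules $u\to v$, all cuts $(x,\bar x)$ and both pointers $\rho$, take
\begin{align}
&(\,|u|\leadsto|v|\ \mid\ 2|\pi|,\ 2|\pi'|\,),\tag{G1}\\
&(\,\ell_x\leadsto\ell_x+|\mu_x|\ \mid\ \ell_{\bar x},\ \ell_{\bar x}\,),\tag{G2}\\
&(\,\ell_x\leadsto|\rho|\ \mid\ \ell_{\bar x},\ \ell_{\bar x}+|\mu_{\bar x}|\,).\tag{G3}
\end{align}
This is a list of $k$ rules. Put $a=2|\pi|+|\Start|$ and $b=2|\pi|+|\Acc|$.
\end{definition}

Rule (G1) performs a rewriting step. Its two guards will prevent it from applying to a segment that has slid into a pointer. Rules (G2) and (G3) attach pointers to the vertices created by that step.

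\begin{lemma}[Simulation]\label{lem.sim}
Suppose the machine accepts. If $(G,s,t)$ satisfies (G1)--(G3) and $s\wk{a}t$, then $s\wk{b}t$.
\end{lemma}

\begin{proof}
Call $y$ \textit{anchored} if $s\wk{|\rho|}y\wk{|\rho|}t$ for both pointers $\rho$. Suppose $s\wk{\ell_x}y\wk{\ell_{\bar x}}t$ for a cut $(x,\bar x)$. Apply (G2) for $(x,\bar x)$ at the pair $(s,y)$, and for $(\bar x,x)$ at the pair $(y,t)$. We get
\[s\wk{\ell_x+|\mu_x|}y\wk{\ell_{\bar x}+|\mu_{\bar x}|}t.\]
Now (G3) applies at the same two pairs and shows that $y$ is anchored. Hence, if $w=d_1\cdots d_n$ is a template and
\[s\wk{|\pi|}y_0\wk{|d_1|}y_1\wk{|d_2|}\cdots\wk{|d_n|}y_n\wk{|\pi|}t,\]
then all the $y_i$ are anchored.

Say that a word $d_1\cdots d_n$ is \textit{realized} if there are anchored vertices $y_0,\dots,y_n$ with $y_{i-1}\wk{|d_i|}y_i$ for each $i$. Dividing the walk of length $a$ into three parts shows that $\Start$ is realized. Suppose a realized word has a factor $u$, and $u\to v$ is a rule. The ends of that factor are anchored, so (G1) joins them by a walk of length $|v|$. Divide this walk according to the letters of $v$. As $v$ is a template, the dividing points are anchored.

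Thus every word of $L$ is realized. An occurrence of $\Acc$ gives $s\wk{b}t$. \qed
\end{proof}

\begin{lemma}[Guarded Countermodel]\label{lem.guard}
Suppose the machine does not accept. Then some countable $(G_0,s,t)$ satisfies (G1)--(G3), has an $s$--$t$ walk of length $a$ and none of length $b$, and has only $s$--$t$ walks of length divisible by $P$. If the machine rejects, $G_0$ can be taken finite.
\end{lemma}

\begin{proof}
Take $H=H(L)$ and add new vertices $s$ and $t$. For each vertex $Y$ of $H$ and each pointer $\rho$, add edges labelled $\rho$ from $s$ to $Y$ and from $Y$ to $t$. Replace every labelled edge by a fresh path whose length is the weight of its label, and call the result $G^-$. Next, for each mark $\mu_x$ and each pair with $y\wk{\ell_x}z$ in $G^-$, attach one fresh path of length $\ell_x+|\mu_x|$ from $y$ to $z$, called a $\mu_x$-path. This gives $G_0$, which is finite if $L$ is. No edge enters $s$ or leaves $t$.

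Consider an $s$--$t$ walk. Replace each traversal of a $\mu_x$-path by a walk of length $\ell_x$ in $G^-$. The result spells $\rho w\rho'$, where $\rho,\rho'$ are pointers and $w$ is spelled by a walk in $H$. The original length is therefore the weight of the multiset consisting of $\rho$, $\rho'$, the letters of $w$, and the marks traversed. Call this multiset the \textit{content} of the walk.

In particular, the length is divisible by $P$. Length $a$ occurs because $H$ has an edge labelled $\Start$. Length $b$ does not occur, by \eqref{unique} and Lemmas~\ref{lem.rew} and~\ref{lem.res}. It remains to check the rules.

\begin{itemize}
\item \textit{Rule (G1).} Let $\omega$ be a walk of length $|u|$ from $y$ to $z$, and suppose both guards are in $\ctx(y,z)$. By \eqref{unique}, $\omega$ is a segment of an $s$--$t$ walk with content $\pi,\pi,u$, and of another with content $\pi',\pi',u$. Neither uses a marked path. The second uses no edge of a $\pi$-path, so $\omega$ uses none. The first spells $\pi u'\pi$ for a rearrangement $u'$ of $u$. Hence $\omega$ lies within its middle part and, having the same length, equals that part. So $y$ and $z$ are vertices of $H$ joined by a walk spelling $u'$. Since $u'\to v$ is a rule, Lemma~\ref{lem.res} gives $y\wk{|v|}z$.

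\item \textit{Rule (G2).} Let $(x,\bar x)$ be a cut of the template $w$. Let $\omega$ be a walk of length $\ell_x$ from $y$ to $z$, with $\ell_{\bar x}\in\ctx(y,z)$. Then $\omega$ is a segment of an $s$--$t$ walk with content $\pi,\pi,w$. That walk lies in $G^-$, and it spells $\pi w\pi$ by Lemma~\ref{lem.rew}(2). Thus $\omega$ lies in $G^-$, and its ends are joined by a $\mu_x$-path.

\item \textit{Rule (G3).} In the situation just described, suppose also that $\ell_{\bar x}+|\mu_{\bar x}|\in\ctx(y,z)$, as witnessed by walks $\sigma$ from $s$ to $y$ and $\sigma'$ from $z$ to $t$. By \eqref{unique}, the content of $\sigma\omega\sigma'$ is $\pi,\pi,w,\mu_{\bar x}$. So this walk traverses a $\mu_{\bar x}$-path, necessarily within $\sigma$ or within $\sigma'$. That path is as long as $\sigma$ and $\sigma'$ together. Hence one of them is empty, and $y=s$ or $z=t$.

It follows that $\omega$ is an initial or a final segment of the walk spelling $\pi w\pi$. Its length is $|\pi|+|x|$, and $w$ begins with $x$ and ends with the reverse of $x$. So the other end of $\omega$ is a vertex of $H$. The pointers of this vertex give $y\wk{|\rho|}z$. \qed
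\end{itemize}
\end{proof}

In the third step we remove the guards. The idea is simple: if there is no $s$--$t$ walk of length $N$, then a pair with $g$ in its context cannot be joined by a walk of length $N-g$.

\begin{definition}[Permission Laws of the Machine]
List the guarded rules as $(m_r\leadsto n_r\mid g_r,g'_r)$ for $1\le r\le k$. Let $M$ be the largest of their entries and the numbers $a,b$. Put $E_r=5M+2r$ and $N=8M+1$. Let $\Sigma$ consist of the laws
\begin{align}
R^{m_r}&\subseteq R^{n_r}\cup R^{E_r},\tag{A$_r$}\\
R^{E_r}&\subseteq R^{N-g_r}\cup R^{N-g'_r}\tag{B$_r$}
\end{align}
for $1\le r\le k$. Let $\lambda$ be the law $R^a\subseteq R^b\cup R^N$.
\end{definition}

All entries of the guarded rules, as well as $M$, are multiples of the even number $P$. Since $0<2r<P\le M$, we have $5M<E_r<6M$.

\begin{theorem}[Entailment]\label{th.ent}
If the machine accepts, then $\Sigma$ entails $\lambda$.
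\end{theorem}

\begin{proof}
Let $G$ satisfy $\Sigma$, and suppose that $s\wk{a}t$ but not $s\wk{N}t$. If $g_r,g'_r\in\ctx(y,z)$, then no walk from $y$ to $z$ has length $N-g_r$ or $N-g'_r$. By (B$_r$), none has length $E_r$. So (A$_r$) yields the $r$-th guarded rule. Lemma~\ref{lem.sim} now gives $s\wk{b}t$. \qed
\end{proof}

\begin{theorem}[Countermodel]\label{th.counter}
If the machine does not accept, some frame satisfies $\Sigma$ and refutes $\lambda$. If the machine rejects, some finite frame does.
\end{theorem}

\begin{proof}
Start from $(G_0,s,t)$ of Lemma~\ref{lem.guard}, and repair violations of $\Sigma$ as follows.
\begin{itemize}
\item A violation of (A$_r$) is repaired by a bypass of length $E_r$, called an A$_r$-bypass. Its gain exceeds $4M$ and is congruent to $2r$ modulo $P$. In particular, the gain is even.
\item A violation of (B$_r$) at $(y,z)$ is repaired by a bypass of length $N-g$, where $g\in\{g_r,g'_r\}$ is not in $\ctx(y,z)$. We call it a B-bypass. Its length exceeds $7M$, and its gain exceeds $M$.
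\end{itemize}
All bypasses are longer than $M$. By Lemma~\ref{lem.unfold}, the members of $\ctx(y,z)$ that are at most $M$ never change once $y$ and $z$ are present. We first show that the second kind of repair is always available.

\medskip\noindent
\textit{Claim 1. At every stage, if $y\wk{E_r}z$, then $g_r$ or $g'_r$ is not in $\ctx(y,z)$.}

Let $\omega$ be a walk of length $E_r$ from $y$ to $z$, and assume $g_r\in\ctx(y,z)$. Then $\omega$ is a segment of an $s$--$t$ walk of length $E_r+g_r<7M$. Unfold that walk. No B-bypass can occur, since it would be too long. At most one step is possible, since two A-gains exceed $8M$. The length is congruent to $2r$ modulo $P$, whereas $s$--$t$ walks in $G_0$ have length congruent to $0$. So there is exactly one step, and it removes an A$_r$-bypass.

The walk therefore has the form $\sigma\beta\sigma'$, where $\beta$ is an A$_r$-bypass from some $y_0$ to some $z_0$, and $\sigma$, $\sigma'$ and the base of $\beta$ lie in $G_0$. As $\beta$ repaired a violation, $y_0\wk{n_r}z_0$ fails in $G_0$. But the $r$-th guarded rule holds in $G_0$. So $g_r$ or $g'_r$ is missing from $\ctx(y_0,z_0)$, in $G_0$ and hence at all stages.

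It now suffices to show that every $e\le M$ in $\ctx(y,z)$ belongs to $\ctx(y_0,z_0)$. The segments $\omega$ and $\beta$ have equal lengths, and their starting positions differ by at most $g_r\le M$. If these positions coincide, there is nothing to prove. Suppose $\omega$ starts $i>0$ steps earlier. Then $y\wk{i}y_0$, and $z$ is the inner vertex of $\beta$ lying $i$ steps before $z_0$. A walk of length at most $M$ from $z$ to $t$ was already present just after $\beta$ was attached, so it begins by following $\beta$ to $z_0$. Thus $e=e_1+i+e_2$, where $s\wk{e_1}y$ and $z_0\wk{e_2}t$. Since $s\wk{e_1+i}y_0$, we get $e\in\ctx(y_0,z_0)$. The case where $\omega$ starts later is symmetric. This proves Claim~1.

\medskip\noindent
\textit{Claim 2. At every stage, each $s$--$t$ walk of odd length has length at least $N-M$ and different from $N$.}

There are no such walks in $G_0$. Consider one that first appears when a bypass $\beta$ from $y$ to $z$ is attached. If $\beta$ is an A-bypass, replace all its traversals by its base. This gives an earlier walk of odd length, shorter by more than $4M$. By induction, the new walk is longer than $N$. If $\beta$ is a B-bypass of length $N-g$, then the new walk has length at least $N-g\ge N-M$. Length exactly $N$ would mean that $g\in\ctx(y,z)$, contrary to the choice of $g$. This proves Claim~2.

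\medskip
The union $G$ of the stages satisfies $\Sigma$. It has an $s$--$t$ walk of length $a$. It has none of length $b$, since $b\le M$, and none of the odd length $N$, by Claim~2. So $G$ refutes $\lambda$.

Now suppose the machine rejects, so that $G_0$ is finite. Call a vertex of $G$ \textit{near} if it lies on an $s$--$t$ walk of length at most $N$, and \textit{far} otherwise. We show that only finitely many vertices are near. Give the edges of $G_0$ rank $0$, and give the edges of a bypass rank one more than the largest rank in its base. Each pair receives at most one bypass for each law, so by induction there are finitely many edges of each rank. An unfolding step lowers the largest rank on a walk by at most one, and shortens the walk by more than $M$. Hence $s$--$t$ walks of length at most $N$ use only edges of rank at most $8$.

Let $\delta(y)$ be the distance from $s$ to $y$ and $\delta'(y)$ the distance from $y$ to $t$, with values above $N$, including infinity, replaced by $N+1$. Every far vertex has $\delta(y)+\delta'(y)>N$. Identify far vertices that have the same pair $(\delta,\delta')$, and put a loop on each resulting far vertex. This gives a finite graph $G^*$.

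Along any edge of $G^*$, $\delta$ rises by at most one and $\delta'$ falls by at most one. So an $s$--$t$ walk through a far vertex is longer than $N$, and $G^*$ still refutes $\lambda$. To check $\Sigma$, consider a walk whose length is the left exponent of one of its laws. If all its vertices are near, it is a walk in $G$, and the walk which that law supplies in $G$ maps into $G^*$. Otherwise a loop lets us lengthen it by any amount. This suffices, because each law of $\Sigma$ has a right exponent larger than its left one. \qed
\end{proof}

Together these give the main result.

\begin{theorem}[Undecidability of Entailment]\label{th.main}
Given a finite set $\Sigma$ of permission laws and a permission law $\lambda$, it is undecidable whether $\Sigma$ entails $\lambda$. Moreover, no decidable set contains all pairs $(\Sigma,\lambda)$ for which entailment holds and excludes all pairs for which it fails on a finite frame. In particular, entailment over finite frames is undecidable.
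\end{theorem}

\begin{proof}
The pair $(\Sigma,\lambda)$ above is computable from the machine. By Theorems~\ref{th.ent} and~\ref{th.counter}, such a decidable set would separate accepting machines from rejecting ones. Both entailment over all frames and entailment over finite frames contain the first kind of pair and exclude the second. \qed
\end{proof}

By Sahlqvist completeness, the theorem also has a purely two-valued form.

\begin{corollary}
It is undecidable whether a given formula $\Box^bp\land\Box^cp\to\Box^ap$ belongs to the normal modal logic axiomatized by finitely many given formulae of the same form.
\end{corollary}

Two premises are the least number for which this happens.

\begin{proposition}[One Premise]\label{pr.one}
Entailment over all frames is decidable when every hypothesis has the form $R^m\subseteq R^n$ with $m,n\ge1$.
\end{proposition}

\begin{proof}
Let the conclusion be $R^a\subseteq R^b\cup R^c$. Let $D$ be the set of numbers reachable from $a$ by steps $j\mapsto j-m+n$, where $j\ge m$ and $R^m\subseteq R^n$ is a hypothesis. If $b\in D$ or $c\in D$, entailment clearly holds. Otherwise apply Lemma~\ref{lem.res} to the one-letter language $L'=\{d^j\mid j\in D\}$. The graph $H(L')$ satisfies the hypotheses and has a walk of length $a$ from $L'$ to $(d^a)^{-1}L'$. The latter vertex contains the empty word, so every walk of positive length between these vertices has its length in $D$. Hence entailment fails. Finally, membership in $D$ is a reachability question for a one-counter automaton, and so is decidable. \qed
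\end{proof}

\section{Undecidability: Case II (Epistemic)}\label{sec.II}

The epistemic coordinate does not depend on the frame. By Lemma~\ref{lem.coord}, under Semantics~II the sequent $\ok A_1,\dots,\ok A_k\Rightarrow\ok B$ is valid just when every letter of $B$ occurs in some $A_i$. So laws of understanding have no counterpart of Theorem~\ref{th.main}. Once the first coordinate takes part, however, a single inclusion is enough for undecidability. The argument covers the deontic and two-valued logics as well.

Throughout this section, fix $1\le b<a<c$ such that $P=a-b$ does not divide $c-a$. Then $P\ge2$ and $c\not\equiv b\pmod P$. Let $\mathcal C$ be the class of frames with $R^a\subseteq R^b\cup R^c$.

\begin{definition}[Extended Proof System]
The system $\SII^+$ is the natural deduction system $\SII$ of~\cite{WST} together with the rule
\[\frac{\Box^bA\qquad\Box^cA}{\Box^aA}.\]
\end{definition}

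We use the following facts from~\cite[Section~4]{WST}. The system $\SII$ derives $A$ from a set $\Gamma$ iff $\Gamma\Rightarrow A$ is valid in all models--II. Its rule $(\lor E)$ argues from $A\lor B$ by the three cases $A\land B$, $A\land\neg B$ and $\neg A\land B$. Its rule $(\Box I_1)$ passes from $\Gamma\vdash A$ to $\{\ok A\}\cup\{\Box B\mid B\in\Gamma\}\vdash\Box A$. These two rules preserve validity in any fixed model--II, and its remaining rules are valid sequents. By Proposition~\ref{pr.corr}, $\SII^+$ is therefore sound for $\mathcal C$.

A \textit{domino system} $\mathcal D$ is a finite non-empty set of tiles with a horizontal and a vertical matching relation. Berger~\cite{Ber} proved that it is undecidable whether a given system tiles $\mathbb Z^2$. By compactness, it does so iff it tiles every finite square.

\begin{definition}[Moves, Colours and Phases]
From each point $(i,j)\in\mathbb Z^2$ there are two moves.
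\begin{itemize}
\item The vertical move leads to $(i,j+1)$ and has length $b$.
\item If $j$ is even, the horizontal move leads to $(i+1,j)$ and has length $1$. If $j$ is odd, it leads to $(i-1,j)$ and has length $P-1$.
\end{itemize}
The colour of $(i,j)$ is its residue in $\mathbb Z_Q^2$, where $Q=2aP$. Its phase $\theta(i,j)\in\{0,\dots,P-1\}$ is the remainder of $i+bj$ modulo $P$.
\end{definition}

Moves and phases are well defined on colours. A move of length $n$ adds $n$ to the phase, modulo $P$.

\begin{definition}[Tiling Formula]
Take a letter $q$, and a letter $p_{\gamma,\tau}$ for each colour $\gamma$ and tile $\tau$. Put $p_\gamma=\bigvee_\tau p_{\gamma,\tau}$. Let $B$ be the conjunction of the following formulae.
\begin{itemize}
\item For each move of length $n$ from a colour $\gamma$ to a colour $\gamma'$,
\begin{equation}\tag{D1}
p_\gamma\to\Diamond(q_1\land\Diamond(q_2\land\dots\land\Diamond(q_n\land p_{\gamma'})\cdots)),
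\end{equation}
where $q_e$ is $q$ if $P$ divides $\theta(\gamma)+e$, and $\neg q$ otherwise.
\item For each such move, and all tiles $\tau,\tau'$ that do not match in its direction,
\begin{equation}\tag{D2}
p_{\gamma,\tau}\to\Box^n\neg p_{\gamma',\tau'}.
\end{equation}
\item For each colour $(i,j)$,
\begin{equation}\tag{D3}
p_{(i,j)}\to\Box^c\neg p_{(i,j+1)}.
\end{equation}
\end{itemize}
The tiling formula is $A_{\mathcal D}=\Diamond^bp_{(0,0)}\land\Box^c\neg q\land\bigwedge_{n=b}^{a-1}\Box^nB$.
\end{definition}

\begin{lemma}[From Models to Tilings]\label{lem.tile}
If $A_{\mathcal D}$ is true at a world $o$ of a two-valued model on a frame in $\mathcal C$, then $\mathcal D$ tiles $\mathbb Z^2$.
\end{lemma}

\begin{proof}
Say that a world $y$ is \textit{placed} with colour $\gamma$ if $p_\gamma$ is true at $y$ and $o\wk{b+\theta(\gamma)}y$. Some world is placed with colour $(0,0)$, and $B$ is true at every placed world.

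Any move from a placed world can be carried out so as to end at a placed world. To see this, follow the walk supplied by (D1), keeping a walk from $o$ whose length is $b$ plus the current phase. When the phase passes from $P-1$ to $0$, this length becomes $a$. The world just reached satisfies $q$, so no walk of length $c$ leads to it from $o$. The frame condition then supplies one of length $b$.

Fix $n$. Move from $(0,0)$ right to $(n,0)$, up to $(n,1)$, left to $(0,1)$, up again, and so on. This yields placed worlds $y_{i,j}$ for $0\le i,j\le n$, with the corresponding colours.

We claim that $y_{i,j}\wk{b}y_{i,j+1}$ whenever $j<n$. This holds in the column where we moved up from row $j$. Suppose it holds in column $i'$, and let $i$ be the column visited just before $i'$ in row $j$. Then there is a walk through
\[y_{i,j},\quad y_{i',j},\quad y_{i',j+1},\quad y_{i,j+1}\]
of total length $1+b+(P-1)=a$. By (D3), its ends are joined by no walk of length $c$. So they are joined by one of length $b$, and the claim follows by induction.

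At each $y_{i,j}$ choose a tile whose letter, for the colour of $(i,j)$, is true there. By (D2), these choices tile the square. \qed
\end{proof}

\begin{lemma}[From Tilings to Models]\label{lem.model}
If $\mathcal D$ tiles $\mathbb Z^2$, then $A_{\mathcal D}$ is true at some world of a two-valued model on a frame in $\mathcal C$.
\end{lemma}

\begin{proof}
Start with $\mathbb Z^2$, and attach for each move a fresh path of its length. Phases extend to the inner vertices so that every edge adds one modulo $P$. Make $q$ true at those vertices of this graph that have phase $0$. Make $p_{\gamma,\tau}$ true at the points of $\mathbb Z^2$ with colour $\gamma$ and tile $\tau$. Add a vertex $o$ with a fresh path of length $b$ to each vertex satisfying $q$. Call the resulting graph $G_0$.

Repair all violations of $R^a\subseteq R^b\cup R^c$ by bypasses of length $c$. This gives a frame in $\mathcal C$. Letters are false wherever we have not made them true. We use two observations.
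\begin{enumerate}
\item By Lemma~\ref{lem.unfold}, a walk of length less than $c$ between vertices of $G_0$ lies in $G_0$. A walk of length $c$ between them either lies in $G_0$ or is a single bypass. In the latter case its ends are joined in $G_0$ by a walk of length $a$ and by none of length $b$.
\item A walk of length at most $a$ between points of $\mathbb Z^2$ changes each coordinate by at most $a$. Since $Q>a+1$, if such a walk from $y$ ends at a point with the colour of a grid neighbour of $y$, then it ends at that neighbour.
\end{enumerate}

Formula (D1) holds everywhere by construction, and (D2) holds by observation 2. For (D3), suppose a walk of length $c$ leads from $(i,j)$ to a point with the colour of $(i,j+1)$. It does not lie in $G_0$, since the phases of its ends differ by $b$, and $c\not\equiv b\pmod P$. So its ends are joined by a walk of length $a$ and, in $G_0$, by none of length $b$. By observation 2 it ends at $(i,j+1)$, which contradicts the presence of the vertical move. Hence $B$ holds everywhere.

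Every walk in $G_0$ from $o$ to a vertex satisfying $q$ has length congruent to $b$ modulo $P$. No bypass joins $o$ to such a vertex, since a walk of length $b$ was present from the start. So $\Box^c\neg q$ holds at $o$. Clearly $\Diamond^bp_{(0,0)}$ holds there too. \qed
\end{proof}

We can now draw the conclusion for all three semantics.

\begin{theorem}[Undecidability with One Inclusion]\label{th.single}
Let $1\le b<a<c$, and suppose $a-b$ does not divide $c-a$. The following are undecidable:
\begin{enumerate}
\item the two-valued logic $\K\oplus(\Box^bp\land\Box^cp\to\Box^ap)$;
\item validity of finite sequents on $\mathcal C$, under Semantics I and under Semantics II;
\item derivability from finitely many premises in $\SII^+$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. By Lemmas~\ref{lem.tile} and~\ref{lem.model} and Sahlqvist completeness, $\neg A_{\mathcal D}$ belongs to this logic iff $\mathcal D$ does not tile the plane.

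2. Let $r$ be a letter not in $A_{\mathcal D}$. Two-valued models are models for both semantics. Together with Lemma~\ref{lem.coord}(3), this shows that $A_{\mathcal D}\Rightarrow r$ is valid on $\mathcal C$ iff $A_{\mathcal D}$ has no two-valued model on $\mathcal C$, that is, iff $\mathcal D$ does not tile the plane.

3. If $\mathcal D$ tiles the plane, then $A_{\mathcal D}\nvdash r$ by soundness. Suppose it does not. Call a formula \textit{relevant} if all its letters occur in $A_{\mathcal D}$. Let $\Delta$ consist of $\ok p$ for the relevant letters $p$, and let $\Theta$ consist of all formulae
\[\Box^n(\Box^bC\land\Box^cC\to\Box^aC)\qquad(n\ge0,\ C\text{ relevant}).\]
By completeness of $\SII$, the formula $A_{\mathcal D}$ derives every member of $\Delta$, and $\Delta$ derives $\ok X$ and $\Box\ok X$ for every relevant $X$.

Put $X=\Box^bC\land\Box^cC$ with $C$ relevant. The formula $X\to\Box^aC$ follows from $\Delta\cup\{X\}$ by the new rule and completeness, and from $\Delta\cup\{\neg X\}$ by completeness alone. Applying $(\lor E)$ to $\ok X$, we derive it from $\Delta$. Moreover, if $\Delta\vdash Y$ with $Y$ relevant, then $(\Box I_1)$ and the preceding paragraph give $\Delta\vdash\Box Y$. Thus $A_{\mathcal D}$ derives every member of $\Theta$.

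By the proof of item 1, $\neg A_{\mathcal D}$ follows in $\K$ from instances of the axiom prefixed by boxes. After substituting a relevant letter for all other letters, we may take these to be members of $\Theta$. By Lemma~\ref{lem.coord}(3), no world of a model--II makes all of $\{A_{\mathcal D}\}\cup\Theta$ true. So this set derives $r$ in $\SII$, and hence $A_{\mathcal D}\vdash r$ in $\SII^+$. \qed
\end{proof}

\begin{remark}
The smallest exponents covered are $b=1$, $a=3$ and $c=4$. Thus $\K\oplus(\Box p\land\Box^4p\to\Box^3p)$ is undecidable. A finitely axiomatized normal modal logic with the finite model property is decidable, so none of the logics in item 1 has that property.
\end{remark}

\section{Conclusions and Future Work}\label{sec.con}

The two second coordinates of~\cite{WST} have the same propositional truth tables, but their modal laws behave very differently. Laws of understanding reduce to inclusion between sets of letters. Entailment between laws of permission can simulate any Turing machine, with one letter and two premises per law. Since these laws are inclusions between unions of powers, the result also shows that the universal Horn theory of a single binary relation under composition and union is undecidable.

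Two questions are left unanswered here. First, the set $\Sigma$ in Theorem~\ref{th.main} varies with the machine, and we do not know whether some fixed finite set of permission laws has an undecidable set of entailed laws. Second, Theorem~\ref{th.single} does not classify all single inclusions $R^a\subseteq R^b\cup R^c$. Its proof needs both $b<a<c$ and the condition on divisibility, and so says nothing about, for example, $\Box p\land\Box^3p\to\Box^2p$.

\begin{thebibliography}{99}

\bibitem{Ber} Berger, R.: The undecidability of the domino problem. Memoirs of the American Mathematical Society \textbf{66} (1966)

\bibitem{BRV} Blackburn, P., de Rijke, M., Venema, Y.: Modal Logic. Cambridge University Press (2001)

\bibitem{BS} Blackburn, P., Seligman, J.: Hybrid languages. Journal of Logic, Language and Information \textbf{4} (1995)

\bibitem{BVZ} Bonzio, S., Vergottini, G., Zamperlin, N.: Modal weak Kleene logics: algebraic semantics and J\'onsson--Tarski representation. arXiv:2611.09566 (2026)

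\bibitem{BZ} Bonzio, S., Zamperlin, N.: Modal weak Kleene logics: axiomatizations and relational semantics. arXiv:2403.01274 (2024)

\bibitem{CZ} Chagrov, A., Zakharyaschev, M.: Modal Logic. Oxford University Press (1997)

\bibitem{DLT} Denis, F., Lemay, A., Terlutte, A.: Residual finite state automata. Fundamenta Informaticae \textbf{51} (2002)

\bibitem{FMP} Finite model property for path-shortening modal reduction principles. Preprint, arXiv:2612.24713 (2026)

\bibitem{GMO} G{\l}uch, G., Marcinkowski, J., Ostropolski-Nalewaja, P.: The first order truth behind undecidability of regular path queries determinacy. In: ICDT (2019), arXiv:1808.07767

\bibitem{GT} Grahne, G., Thomo, A.: Query containment and rewriting using views for regular path queries under constraints. In: PODS (2003)

\bibitem{KMO} Kiero\'nski, E., Michaliszyn, J., Otop, J.: Modal logics definable by universal three-variable formulas. In: FSTTCS (2011)

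\bibitem{Nak} Nakamura, Y.: The undecidability of FO3 and the calculus of relations with just one binary relation. arXiv:2610.35770 (2026)

\bibitem{OL} Ostropolski-Nalewaja, P., Lyon, T.S.: Decidability of quasi-dense modal logics. In: LICS (2024), arXiv:2405.10094

\bibitem{PT} Pratt-Hartmann, I., Tendera, L.: The fluted fragment with transitivity. In: MFCS (2019)

\bibitem{TVZ} Tan, T., Van den Bussche, J., Zhang, X.: Undecidability of satisfiability in the algebra of finite binary relations with union, composition, and difference. arXiv:1406.0349 (2014)

\bibitem{WST} Wang, X., Song, Y., Tojo, S.: On three-valued modal logics: from a four-valued perspective. arXiv:2209.13079 (2022)

\end{thebibliography}

\end{document}
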